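\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\title{Equilibria for Indivisible Goods\\ between Substitutes and Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For indivisible goods, the existence of a \emph{competitive equilibrium from equal incomes} is NP-hard to decide under perfect substitutes, but has a short characterization under perfect complements. We ask how perfect the complements have to be. Our buyers have additive values, but get no utility from a bundle worth less than a threshold fraction of their total value. Threshold $0$ gives substitutes and threshold $1$ gives complements.

We show that if all thresholds exceed $4/5$, then an exact equilibrium exists if and only if there are at least as many items as buyers and no single item meets the thresholds of two buyers. It can be found in polynomial time when the thresholds are at least a constant larger than $4/5$. The characterization fails at $2/3$, and for values in $\{0,1\}$ it holds at all higher thresholds. For buyers that only care about reaching the threshold, and sufficiently small items, the critical threshold is exactly $1/2$.
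\end{abstract}

\section{Introduction}

Markets have long served as a recipe for fair division. The recipe, which goes back to Foley~\cite{Fol67} and Varian~\cite{Var74}, is to hand every participant the same amount of artificial money and look for prices at which demand meets supply. The outcome is called a \emph{competitive equilibrium from equal incomes} (CEEI). Nobody envies anybody in such an outcome, since all choose from the same menu.

When the goods cannot be cut, such prices may fail to exist. Bouveret and Lema\^{\i}tre~\cite{BL14} placed CEEI at the top of a scale of fairness criteria for additive valuations, or \emph{perfect substitutes}. Aziz~\cite{Aziz15} and Br\^anzei, Hosseini, and Miltersen~\cite{BHM15} showed that its existence is NP-hard to decide for this class. Most positive results relax the problem. Budish~\cite{B11} perturbs the incomes and clears the market approximately, and Barman and Krishnamurthy~\cite{BK19} change each income by up to the price of one item. Generic incomes are studied by Babaioff, Nisan, and Talgam-Cohen~\cite{BNT21}, by Segal-Halevi~\cite{SH20}, and, for unit-demand agents who value money, by Manjunath and Tamura~\cite{MT26}.

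\emph{Perfect complements} are an exception. If each buyer needs every item of some demand set, then an exact CEEI exists if and only if there are at least as many items as buyers and no two buyers have the same singleton demand set~\cite[Theorem 4]{BHM15}. Br\^anzei, Lv, and Mehta~\cite{BLM16} obtained a related characterization for goods with several copies, after dropping the requirement that budgets be spent. Both results concern buyers that cannot do without any of their items.

In this paper we ask whether the characterization survives when buyers can do without a few. A collector may have no use for half of a series and still be glad to own nine tenths of it. We model this with additive values and a \emph{threshold}: a bundle worth less than a $\rho$ fraction of the buyer's total value is useless. As $\rho$ goes from $0$ to $1$, the preferences move from perfect substitutes to perfect complements. To our knowledge, equilibrium existence has not been studied along this path.

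The argument of~\cite{BHM15} makes a demand set unaffordable by pricing one of its items at a full budget, which does not stop a buyer that can skip that item. In fact, there may be too little money to exclude the buyers by any method. If $n$ buyers each need $90$ items from their own set of $100$, then excluding one of them takes more than $10/9$ units of money, so over a tenth of them must be served. In general, a buyer that is served has to receive an exact optimum of a knapsack problem.

Nevertheless, we prove that the characterization extends to all thresholds above $4/5$, for arbitrary values and any number of buyers. For each fixed $\rho>4/5$ we find an equilibrium in polynomial time, although checking a proposed equilibrium is coNP-complete whenever $\rho<1$. The constant $4/5$ cannot be replaced by anything below $2/3$, and we do not determine its best value. We do find the exact critical threshold in two cases. It is $2/3$ for values in $\{0,1\}$. It is $1/2$ when items are sufficiently small and buyers gain nothing by exceeding their thresholds.

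\section{Competitive Equilibrium from Equal Incomes}

There is a set $N=\{1,\dots,n\}$ of buyers and a set $M=\{1,\dots,m\}$ of indivisible items. Each buyer $i$ has:
\begin{itemize}
\item a monotone utility function $u_i:2^M\to\mathbb{R}_{\ge0}$;
\item one unit of money, which has no value outside the market.
\end{itemize}
For a vector $z$ indexed by items, we write $z(S)=\sum_{j\in S}z_j$. An outcome consists of disjoint bundles $x_1,\dots,x_n$ and prices $p\in\mathbb{R}^M_{\ge0}$. Following~\cite{BHM15}, it is an \emph{equilibrium} if:
\begin{itemize}
\item budgets are exhausted: $p(x_i)=1$ for all $i$;
\item every item is sold or has price zero;
\item bundles are optimal: $u_i(S)\le u_i(x_i)$ whenever $p(S)\le1$.
\end{itemize}
The first condition makes every bundle nonempty, so an equilibrium requires $m\ge n$. No item costs more than $1$ in an equilibrium. Unsold items can be added to any bundle without destroying the equilibrium.

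A bundle $S$ is \emph{useful} to buyer $i$ if $u_i(S)>0$. The buyer is \emph{priced out} if all its useful bundles cost more than $1$, in which case any affordable bundle is optimal for it. Table~\ref{tab:results} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{||l||c|c|c||}
\hline\hline
\textbf{Utilities} & \textbf{Characterization holds} & \textbf{Fails} & \textbf{NP-hard}\\
\hline\hline
Threshold, any values & $\rho>4/5$ & $0<\rho\le2/3$ & $\rho\le1/2$\\ \hline
Threshold, values in $\{0,1\}$ & $\rho>2/3$ & $0<\rho\le2/3$ & \\ \hline
Satiable, small items & $\rho>1/2$ & $0<\rho\le1/2$ & $\rho=1/2$\\
\hline\hline
\end{tabular}
\caption{Existence of equilibria when the smallest threshold is $\rho$. The characterization says that an equilibrium exists if and only if $m\ge n$ and no single item meets the thresholds of two buyers. The positive result in the last row assumes that no item is worth more than a $(\rho-1/2)^4/10^4$ fraction of any buyer's total. The negative results in that row hold for arbitrarily small items.}
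\label{tab:results}
\end{table}

\section{Imperfect Complements}

Buyer $i$ has a value $v_{ij}\ge0$ for each item $j$, with $v_i(M)>0$. All data are rational, and after scaling we take the values to be integers.

\begin{definition}[Threshold Utility]
A buyer with threshold $\rho_i\in[0,1]$ has target $t_i=\rho_i\,v_i(M)$ and utility
\[
u_i(S)=\begin{cases}v_i(S)&\text{if }v_i(S)\ge t_i,\\ 0&\text{otherwise.}\end{cases}
\]
An item $j$ is \emph{sufficient} for the buyer if $v_{ij}\ge t_i$.
\end{definition}

At $\rho_i=0$ the utility is additive. At $\rho_i=1$ the buyer needs its whole \emph{demand set} $D_i=\{j: v_{ij}>0\}$, and it has a sufficient item exactly when $|D_i|=1$. The first example limits how far the characterization for perfect complements can reach.

\begin{example}\label{ex:odd}
Two buyers value each of $2k+1$ items at $1$, and both have threshold $\rho$, where $\frac1{2k+1}<\rho\le\frac{k+1}{2k+1}$. No item is sufficient. However the items are split, one buyer gets at most $k$ of them and envies the other, so there is no equilibrium. As $k\ge1$ varies, this covers every $\rho\in(0,2/3]$.
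\end{example}

\begin{theorem}\label{thm:main}
Consider a market with threshold utilities in which $\rho=\min_i\rho_i>4/5$. An equilibrium exists if and only if:
\begin{itemize}
\item $m\ge n$, and
\item no item is sufficient for two different buyers.
\end{itemize}
When one exists, it can be computed in time polynomial in the input size and $1/(\rho-4/5)$.
\end{theorem}

\begin{proof}
We have seen that $m\ge n$ is necessary. If $j$ is sufficient for $i$, then $i$ can afford $\{j\}$ and so must receive a useful bundle. That bundle contains $j$, because $v_i(M\setminus\{j\})\le(1-\rho_i)v_i(M)<t_i$. Hence the second condition is necessary too. Assume from now on that both hold.

\medskip\noindent\textsc{Weights.}
Let $\sigma=\frac12\left(\frac54-\frac1\rho\right)\in(0,\frac18]$ and define
\[
w_{ij}=\frac{v_{ij}}{t_i}+\min\left\{\frac{\sigma}{m},\ \frac1{2mt_i}\right\}.
\]
These weights are positive and have the following properties:
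\begin{enumerate}
\item[(W1)] $1<w_i(M)\le\frac54-\sigma$.
\item[(W2)] Every bundle $S$ useful to $i$ has $w_i(S)>1$. In particular, $i$ is priced out if $p_j\ge w_{ij}$ for all $j$.
\item[(W3)] If $w_i(S)\le w_i(T)$, then $u_i(S)\le u_i(T)$. Indeed, $v_i(S)\le v_i(T)+\frac12$, and values are integers.
\end{enumerate}

Call buyer $i$ \emph{anchored} if $w_{ij}>1/4$ for some $j$, and fix one such item as its \emph{anchor}. By (W1) and (W2), every useful bundle contains the anchor. If the buyer has a sufficient item, then it is anchored and that item is its anchor. The other buyers are \emph{flexible}.

If no buyer is flexible, we can follow the method of~\cite{BHM15}. Give each anchor to a buyer anchored there, choosing the buyer for which it is sufficient if there is one. Give one other item to each remaining buyer. Some buyer $k$ now holds an item that is no other buyer's anchor: take a buyer that received no anchor, or any buyer if all did. Give the leftover items to $k$, and divide each budget equally among the items of the corresponding bundle.

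For $i\ne k$, the anchor of $i$ costs $1$ and all prices are positive. So the only useful bundle that $i$ could afford is the anchor alone, and if that bundle is useful then $i$ has it. Buyer $k$ can afford only subsets of $x_k$ and single items held by others, and those items are not sufficient for $k$. This is an equilibrium.

\medskip\noindent\textsc{The algorithm.}
Now suppose that some buyer is flexible. We label each flexible buyer \emph{high} or \emph{low}. A high buyer bids $w_{ij}$ for item $j$, a low buyer bids $\frac23w_{ij}$, and anchored buyers do not bid. Given the labels, let $f_j$ be the highest bid for $j$. Let $X_i$ be the set of items that $i$ wins, with ties going to the smallest index. For $j\in X_i$, define the \emph{floor}
\[
g_j=\max\left\{\tfrac23f_j,\ \text{the bids for $j$ of the buyers other than $i$}\right\}\le f_j .
\]

Algorithm~\ref{alg:main} looks for labels under which every high buyer can pay the floors of the items it wins, while no low buyer wins much. Each low buyer then spends its whole budget on a set of weight at most $3/4$, which will price it out. The algorithm keeps a tentative \emph{list price} $\ell_j$ for each item.

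\begin{algorithm}[ht]
\caption{\textsc{Threshold-Equilibrium}}\label{alg:main}
\begin{algorithmic}
\State \emph{// Phase 1: choose the labels}
\State label every flexible buyer low
\While{some low $i$ has $w_i(X_i)>3/4$, or some high $i$ has $g(X_i)>1$}
 \State switch the label of one such buyer, and recompute $f$, $g$, $X$
\EndWhile
\State $x\gets X$; \ $\ell\gets f$
\State \emph{// Phase 2: low buyers raise prices}
\For{each low buyer $i$}
 \State sort all items by increasing $\ell_j/w_{ij}$, breaking ties in favor of $x_i$
 \State $A_i\gets$ the longest prefix $A$ (possibly empty) such that
 \State \hspace{3em} $w_i(A)\le3/4$, and $\ell_j\le w_{ij}/w_i(A)$ for all $j\in A$
 \State give each $j\in A_i$ to $i$, and set $\ell_j\gets w_{ij}/w_i(A_i)$
\EndFor
\State \emph{// Phase 3: anchors and empty bundles}
\For{each item $j$ that is an anchor}
 \State give $j$ to a buyer anchored at $j$, preferring one for which it is sufficient
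 \State $\ell_j\gets1$
\EndFor
\While{some $x_i$ is empty}
 \State move an item $j$ to $x_i$ from a bundle with at least two items; \ $\ell_j\gets1$
\EndWhile
\State \emph{// Phase 4: final prices}
\For{each buyer $i$}
 \If{$\ell(x_i)\le1$}
  \State $p_j\gets\ell_j/\ell(x_i)$ for all $j\in x_i$
 \Else
  \State on $x_i$, let $p$ be the convex combination of $g$ and $\ell$ with $p(x_i)=1$
 \EndIf
\EndFor
\State \textbf{return} $(x,p)$
\end{algorithmic}
\end{algorithm}

\medskip\noindent$\bullet$ \textsc{Running time:}
In Phase 1, consider the potential
\[
\Phi=f(M)-\left(\tfrac14-\tfrac\sigma2\right)\cdot(\text{number of high buyers}).
\]
When a low buyer $i$ turns high, $f(M)$ grows by at least $\frac13w_i(X_i)>\frac14$. When a high buyer $i$ turns low, $f_j$ drops from $w_{ij}$ to exactly $g_j$ for $j\in X_i$, and is unchanged elsewhere. So $f(M)$ falls by $w_i(X_i)-g(X_i)<\frac14-\sigma$. In both cases $\Phi$ grows by more than $\sigma/2$. Since $\Phi$ starts out positive and never exceeds $5n/4$, there are at most $5n/(2\sigma)\le4n/(\rho-4/5)$ switches. (This is an instance of add-or-drop local search for a submodular function, as in~\cite{FMV11}. The use of scaled bids and second prices resembles pacing in auctions~\cite{CKSS22}.)

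The other phases take polynomial time. The last loop of Phase 3 always finds an item to move, because all items are allocated and $m\ge n$. From here on, $f$, $g$, and $X$ denote their values at the end of Phase 1.

\medskip\noindent$\bullet$ \textsc{Items sold:}
Phase 1 allocates every item, and later phases only move items between buyers.

\medskip\noindent$\bullet$ \textsc{Budgets exhausted:}
List prices start in $(0,1/4]$, never decrease, and never exceed $1$. When the turn of a low buyer $i$ comes in Phase 2, every item has $\ell_j/w_{ij}\ge2/3$. The current bundle $x_i$ is a subset of $X_i$ on which this ratio equals $2/3$, and it has weight at most $3/4$. Thus $x_i$ is itself a prefix satisfying both conditions, and $A_i\supseteq x_i$. After its turn the buyer holds exactly $A_i$, which has list price at most $1$.

Apart from such a turn, a buyer can only lose items, or receive a single item in Phase 3 when its bundle is empty. The list prices of the items it keeps do not change.

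Call buyer $i$ \emph{discounted} if $\ell(x_i)>1$ in Phase 4. By the above, such a buyer is high and has held all its items since Phase 1. Hence $x_i\subseteq X_i$ and $\ell_j=f_j=w_{ij}$ on $x_i$. Since $g(x_i)\le g(X_i)\le1<\ell(x_i)$, the convex combination in Phase 4 exists. Every bundle is nonempty, so every buyer pays exactly $1$.

\medskip\noindent$\bullet$ \textsc{Optimality for each buyer:}
An item held by a discounted buyer has $\frac23\ell_j\le g_j\le p_j\le\ell_j$. Any other item has $p_j\ge\ell_j\ge f_j$. Since list prices never decrease,
\begin{equation}\label{eq:floor}
p_j\ \ge\ \tfrac23\,\ell_j\ >\ 0\qquad\text{for every item $j$ and every value that $\ell_j$ ever takes.}
\end{equation}

\smallskip
$\circ$ \emph{Case 1: $i$ is anchored.}
Its anchor forms a singleton bundle from Phase 3 onward, and so costs $1$. All prices are positive, so the only useful bundle that $i$ could afford is the anchor alone. If that bundle is useful, then it was given to $i$.

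\smallskip
$\circ$ \emph{Case 2: $i$ is high.}
An item held by a discounted buyer other than $i$ has $p_j\ge g_j\ge w_{ij}$. An item held by a buyer that is not discounted has $p_j\ge f_j\ge w_{ij}$. So if $i$ is not discounted, it is priced out by (W2). If $i$ is discounted, then $w_{ij}-p_j$ is nonnegative on $x_i$ and nonpositive elsewhere. Every $S$ with $p(S)\le1$ then satisfies
\[
w_i(S)\le p(S)+w_i(x_i)-p(x_i)\le w_i(x_i),
\]
and $x_i$ is optimal by (W3).

\smallskip
$\circ$ \emph{Case 3: $i$ is low.}
We show that $i$ is priced out. Let $a=w_i(A_i)\le3/4$. No item of $A_i$ ends up with a discounted buyer, so $p_j\ge w_{ij}/a$ for all $j\in A_i$.

Suppose that $a>0$ and that $p_j\ge\lambda w_{ij}$ outside $A_i$, for some $\lambda\le1$. For a useful bundle $S$, put $y=w_i(S\setminus A_i)\le\frac54-a$. Then $w_i(S\cap A_i)>1-y$. As $\lambda\le1/a$,
\begin{equation}\label{eq:block}
p(S)>\frac{1-y}{a}+\lambda y\ \ge\ \frac{a-\frac14}{a}+\lambda\left(\tfrac54-a\right)
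=1+\frac{\lambda\,a\left(\frac54-a\right)-\frac14}{a}.
\end{equation}

If $\frac12\le a\le\frac34$, we may take $\lambda=\frac23$. Indeed, an item held by a discounted buyer costs at least $g_j$, any other item costs at least $f_j$, and these bounds are at least the bid of $i$. Since $a(\frac54-a)\ge\frac38$ on this interval, \eqref{eq:block} gives $p(S)>1$.

If $a<\frac12$, let $h$ be the first item after $A_i$ in the order used at $i$'s turn. It exists by (W1). Because $w_{ih}\le\frac14$, adding $h$ would not have violated the weight limit. So it would have violated the price condition, and as $h$ has the largest ratio in $A_i\cup\{h\}$, we had $\ell_h/w_{ih}>1/(a+\frac14)$. The same holds for all later items in the order. By \eqref{eq:floor},
\[
p_j\ \ge\ \frac{2/3}{a+1/4}\,w_{ij}\qquad\text{for all }j\notin A_i .
\]
For $a\le\frac5{12}$ we get $p_j\ge w_{ij}$ for all items, and (W2) applies. For $\frac5{12}<a<\frac12$ we may take $\lambda=\frac89$. Then $\lambda\,a(\frac54-a)\ge\frac89\cdot\frac{25}{72}>\frac14$, and \eqref{eq:block} again gives $p(S)>1$.

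\smallskip
All three equilibrium conditions hold.
\end{proof}

The following run shows both kinds of flexible buyer.

\begin{example}
There are three buyers with threshold $5/6$ and eleven items. Buyers $1$ and $2$ value items $1,\dots,6$ at $1$, buyer $3$ values items $6,\dots,11$ at $1$, and all other values are zero. Up to the small perturbation, each demanded item has weight $1/5$.
\begin{itemize}
\item \emph{Phase 1:} Buyers $1$ and $3$ turn high, with $X_1=\{1,\dots,6\}$ and $X_3=\{7,\dots,11\}$. Buyer $1$ stays high because $g(X_1)\approx13/15$.
\item \emph{Phase 2:} Buyer $2$ takes items $1,2,3$ at list price $1/3$ each. Phase 3 has nothing to do.
\item \emph{Phase 4:} Buyer $1$ pays $1/3$ for each of items $4,5,6$. Buyer $3$ is discounted and pays $1/5$ for each of its five items.
\end{itemize}
Buyers $1$ and $2$ are priced out. Buyer $3$ reaches its target and cannot afford a sixth item.
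\end{example}

As with perfect complements, many buyers may receive utility zero, and the theorem makes no claim about welfare. We leave open whether the characterization holds for all thresholds above $2/3$.

One may suspect that it is enough for every useful bundle to contain most of the buyer's demand set. The next example shows that this is false for every fraction below $1$, so the additive form of the threshold matters.

\begin{example}
Take $n\ge3$ buyers, a shared grid of $2n^2\times2n^2$ items, and a private set $P_i$ of $nL$ items for each buyer. Buyer $i$ has utility $1$ if it holds a full row, a full column, and $(n-2)L$ items of $P_i$, and utility $0$ otherwise. By taking $n$ and then $L$ large, we make every useful bundle contain a fraction arbitrarily close to $1$ of the items that the buyer cares about.

In an equilibrium the prices add up to $n$, so two buyers have $p(P_i)\le\frac n{n-1}$. Each of them can buy enough private items for at most $\frac{n-2}{n-1}$, and the cheapest row and column for at most $\frac1n$. Both must therefore receive useful bundles. This is impossible, since the row of one meets the column of the other.
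\end{example}

\section{Binary Values}

When all values are $0$ or $1$, a buyer is described by its demand set $D_i$ and its \emph{quota} $q_i=\lceil t_i\rceil$. Its utility is the number of demanded items it holds, provided this number reaches the quota. Example~\ref{ex:odd} shows that equilibria can fail to exist when $q_i=(|D_i|+1)/2$. Any larger quota is enough.

\begin{theorem}\label{thm:binary}
Consider a market with threshold utilities and values in $\{0,1\}$, in which every buyer has $|D_i|=1$ or $q_i\ge|D_i|/2+1$. This holds in particular if all thresholds exceed $2/3$. An equilibrium exists if and only if $m\ge n$ and no two buyers have the same singleton demand set. When one exists, it can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $\rho_i>2/3$. If $|D_i|=2$ then $q_i=2$, and if $|D_i|\ge3$ then $q_i>\frac23|D_i|\ge\frac{|D_i|+1}2$. In both cases $q_i\ge|D_i|/2+1$. Necessity of the two conditions follows as in Theorem~\ref{thm:main}.

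For sufficiency we balance bundle sizes, as is done for Nash welfare with binary values~\cite{DS15}. Match each buyer with $|D_i|=1$ to its item, and use augmenting paths to reach a maximum matching between buyers and demanded items. The buyers with $|D_i|=1$ remain matched. Give each matched buyer its item, and give each unmatched buyer one other item. Give each remaining item to a buyer that demands it, if there is one. Such a buyer is matched, since the matching is maximum. Leave the rest unsold at price zero.

While a matched buyer $i$ demands an item lying in a bundle of size at least $|x_i|+2$, move that item to $x_i$. Each move decreases $\sum_i|x_i|^2$, so there are at most $m^2$ moves. Throughout, each matched buyer has a nonempty bundle contained in its demand set. Finally, price each item of $x_i$ at $1/|x_i|$. Only optimality needs checking.

\smallskip
$\circ$ \emph{Case 1: $|D_i|=1$.} The buyer holds its item.

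\smallskip
$\circ$ \emph{Case 2: $i$ is unmatched.} Suppose some $j\in D_i$ lies in a bundle of size at least $2$. Then we could match $i$ to $j$ and every matched buyer to an item of its bundle other than $j$, giving a larger matching. So every item of $D_i$ costs $1$. As $q_i\ge2$, the buyer is priced out.

\smallskip
$\circ$ \emph{Case 3: $i$ is matched and $|D_i|\ge2$.} Let $k=|x_i|$. The buyer's own items cost $1/k$, and the other items of $D_i$ cost at least $1/(k+1)$. An affordable bundle with more than $k$ demanded items therefore has exactly $k+1$ of them, all outside $x_i$. Then $|D_i|\ge2k+1$, so $q_i>k+1$ and the bundle is not useful.
\end{proof}

\section{Satiable Buyers}

A buyer may only need to reach its target, as when the items are votes or the resources required to run a task.

\begin{definition}[Satiable Utility]
A satiable buyer has $u_i(S)=1$ if $v_i(S)\ge t_i$, and $u_i(S)=0$ otherwise, where $t_i=\rho_i\,v_i(M)$ and $\rho_i\in(0,1]$.
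\end{definition}

A satiable utility is a nondecreasing function of the corresponding threshold utility, so the outcomes constructed in Theorems~\ref{thm:main} and~\ref{thm:binary} are equilibria for satiable buyers too. Example~\ref{ex:odd} also carries over when $\rho\in(\frac k{2k+1},\frac{k+1}{2k+1}]$. But as $k$ grows and the items become smaller, this interval shrinks to $1/2$. This suggests that a majority is the true boundary for small items, and the next theorem confirms it. The bound on item sizes does not depend on the number of buyers.

\begin{theorem}\label{thm:small}
Let $0<\kappa\le1/2$. Consider a market with satiable buyers in which $\rho_i\ge\frac12+\kappa$ and $v_{ij}\le10^{-4}\kappa^4\,v_i(M)$ for all $i,j$. An equilibrium exists if and only if $m\ge n$, and it can then be computed in polynomial time.
\end{theorem}

The proof is in the appendix. No bound on item sizes gives such a theorem for a threshold $\rho\le1/2$, as the following example shows.

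\begin{example}\label{ex:small}
Let $\rho\in(0,1/2]$ be rational, and choose a large odd integer $q$ with $d=\lfloor q/\rho\rfloor$ if $\rho<1/2$, and $d=2q-1$ if $\rho=1/2$. A buyer with $d$ demanded items of value $1$ is satisfied exactly when it holds $q$ of them. For $\rho=1/2$, two buyers that demand the same $d$ items have no equilibrium, since exactly one of them is satisfied in any split.

For $\rho<1/2$, let $n=\lceil1/\rho\rceil$ identical buyers value $nq-1$ items at $1$ each. If $1/\rho$ is an integer, each buyer needs $q$ items. Some buyer is satisfied in any split and some buyer is not, so there is no equilibrium. For other $\rho$, this market has the same quota only if the threshold is raised to $1/\lfloor1/\rho\rfloor\le1/2$ and $n=\lfloor1/\rho\rfloor$. Thus for every $\rho\le1/2$ there are markets with arbitrarily small items, $m\ge n$, all thresholds at least $\rho$, and no equilibrium. The entry ``Fails'' in the last row of Table~\ref{tab:results} is meant in this narrower sense, with $\rho$ a lower bound on the thresholds.
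\end{example}

\section{Hardness}

At thresholds of $1/2$ or less, no efficiently checkable characterization exists unless P $=$ NP. We adapt the reduction that Aziz~\cite{Aziz15} gave for additive utilities.

\begin{theorem}\label{thm:hard}
Fix $\rho\in[0,1/2]$ and $\gamma>0$. It is NP-hard to decide whether a market with threshold utilities has an equilibrium, even with two identical buyers of threshold $\rho$ and no item worth more than a $\gamma$ fraction of the total value. For $\rho=1/2$, the same holds for satiable buyers.
\end{theorem}

\begin{proof}
We reduce from \textsc{Partition}:
\begin{quote}
\emph{Can given nonnegative integers $s_1,\dots,s_k$ be split into two groups with the same sum?}
\end{quote}
Add zeros until $k\ge1/\gamma$, and let $L=1+\sum_js_j$. For each $j$, create one item of value $L+s_j$ and one of value $L$. Each item is worth at most $1/k$ of the total. An even split of the numbers gives an even split of the items, with one item of each pair on each side. The converse follows by reducing the values modulo $L$. We claim that the items split evenly if and only if an equilibrium exists.

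$(\Longrightarrow)$ Give one half to each buyer and make prices proportional to values. No affordable bundle is worth more than half of the total.

$(\Longleftarrow)$ We may assume that all items are sold. One bundle is worth at least half of the total, and so reaches the target. The other buyer envies it unless the two bundles have the same value.
\end{proof}

Equilibria for perfect complements are also easy to verify~\cite[Theorem 1]{BHM15}. Unlike the characterization, this property is lost as soon as the threshold drops below $1$.

\begin{theorem}\label{thm:verify}
Fix a rational $\rho\in[0,1)$. Given a market with threshold utilities in which all thresholds equal $\rho$, and an outcome $(x,p)$, it is coNP-complete to decide whether $(x,p)$ is an equilibrium.
\end{theorem}

\begin{proof}
The first two equilibrium conditions can be checked directly, and a better affordable bundle certifies that the third fails. So the problem is in coNP.

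The problem is coNP-hard for additive utilities~\cite[Theorem 7]{BHM15}. Given such an instance, add to each $x_i$ a new item of price zero that only $i$ values, with integer value at least $\rho\,v_i(M)/(1-\rho)$. This item is free and reaches the new target by itself. So $i$ has a better affordable bundle in the new market if and only if it had one in the original market.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Aziz15} H. Aziz. Competitive equilibrium with equal incomes for allocation of indivisible objects. \emph{Operations Research Letters}, 2015. arXiv:1501.06627.

\bibitem{BNT21} M. Babaioff, N. Nisan, and I. Talgam-Cohen. Competitive equilibrium with indivisible goods and generic budgets. \emph{Mathematics of Operations Research}, 46:382--403, 2021.

\bibitem{BK19} S. Barman and S. K. Krishnamurthy. On the proximity of markets with integral equilibria. In \emph{AAAI}, 2019. arXiv:1811.08673.

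\bibitem{BF81} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3:1--8, 1981.

\bibitem{BL14} S. Bouveret and M. Lema\^{\i}tre. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. In \emph{AAMAS}, 2014.

\bibitem{BHM15} S. Br\^anzei, H. Hosseini, and P. B. Miltersen. Characterization and computation of equilibria for indivisible goods. In \emph{SAGT}, 2015. Theorem numbers refer to arXiv:1503.06855.

\bibitem{BLM16} S. Br\^anzei, Y. Lv, and R. Mehta. To give or not to give: Fair division for single minded valuations. In \emph{IJCAI}, 2016. arXiv:1602.09088.

\bibitem{B11} E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119:1061--1103, 2011.

\bibitem{BCKM13} E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom. Designing random allocation mechanisms: Theory and applications. \emph{American Economic Review}, 103:585--623, 2013.

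\bibitem{CG10} D. Chakrabarty and G. Goel. On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. \emph{SIAM Journal on Computing}, 39, 2010.

\bibitem{CKSS22} V. Conitzer, C. Kroer, E. Sodomka, and N. Stier-Moses. Multiplicative pacing equilibria in auction markets. \emph{Operations Research}, 70, 2022.

\bibitem{DS15} A. Darmann and J. Schauer. Maximizing Nash product social welfare in allocating indivisible goods. \emph{European Journal of Operational Research}, 247, 2015.

\bibitem{FMV11} U. Feige, V. Mirrokni, and J. Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing}, 40, 2011.

\bibitem{Fol67} D. Foley. Resource allocation and the public sector. \emph{Yale Economic Essays}, 7, 1967.

\bibitem{MT26} V. Manjunath and Y. Tamura. Indivisibilities and budget constraints: Generic existence of competitive equilibrium, and lessons along the way. arXiv:2612.28499, 2026.

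\bibitem{SH20} E. Segal-Halevi. Competitive equilibrium for almost all incomes: Existence and fairness. \emph{Autonomous Agents and Multi-Agent Systems}, 34, 2020. arXiv:1705.04212.

\bibitem{Var74} H. Varian. Equity, envy, and efficiency. \emph{Journal of Economic Theory}, 9:63--91, 1974.

\end{thebibliography}

\section{Appendix}

The proof of Theorem~\ref{thm:small} uses two known rounding results. Both roundings can be computed in polynomial time.

\begin{enumerate}
\item[(R1)] (Budish, Che, Kojima, and Milgrom~\cite{BCKM13}.) Let $y\ge0$ satisfy $\sum_iy_{ij}\le1$ for all $j$, and let $0\le w_{ij}\le b$. There are disjoint bundles $X_i\subseteq\{j:y_{ij}>0\}$, covering every item with $\sum_iy_{ij}=1$, such that $|X_i|$ is $\sum_jy_{ij}$ rounded up or down, and $|w_i(X_i)-\sum_jw_{ij}y_{ij}|\le b$.

\item[(R2)] (Beck and Fiala~\cite{BF81}.) If each column of a matrix $C$ has $\ell_1$-norm at most $\Delta$, then for every $z\in[0,1]^k$ there is $\hat z\in\{0,1\}^k$ with $\|C(\hat z-z)\|_\infty\le\Delta$.
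\end{enumerate}

\noindent\emph{\textbf{Theorem~\ref{thm:small}} (restated). Let $0<\kappa\le1/2$. Consider a market with satiable buyers in which $\rho_i\ge\frac12+\kappa$ and $v_{ij}\le10^{-4}\kappa^4\,v_i(M)$ for all $i,j$. An equilibrium exists if and only if $m\ge n$, and it can then be computed in polynomial time.}

\begin{proof}
Necessity is clear, and so is the case $n=1$. Let $m\ge n\ge2$. We start from an auction with second prices. Buyers that can barely pay, or cannot pay, then pass a small part of their bundles to the runners-up. Such a buyer holds more than half of its total weight, so it can pass on more weight than it receives.

\medskip\noindent\textsc{Weights.}
Put $\eta=\kappa^2/24$ and $b=\eta^2/8=\kappa^4/4608$, and let $w_{ij}=v_{ij}/(\lceil t_i\rceil-\kappa/2)$. Since values are integers, a bundle $S$ is useful to $i$ if and only if $w_i(S)>1$. The denominator is at least $t_i(1-\kappa/2)$, and $1/\rho_i\le2-2\kappa$. Hence
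\[
w_i(M)\le\frac{2-2\kappa}{1-\kappa/2}\le2-\kappa
\qquad\text{and}\qquad w_{ij}\le2\cdot10^{-4}\kappa^4\le b .
\]

\medskip\noindent\textsc{The auction.}
Solve the following variant of the linear program for budgeted allocation (see~\cite{CG10}), which is feasible because $m\ge n$:
\[
\max_{y\ge0}\ \sum_{i,j}w_{ij}y_{ij}\quad\text{s.t.}\quad
\sum_iy_{ij}\le1\ \ \forall j,\qquad
\sum_jw_{ij}y_{ij}\le1+5b\ \ \forall i,\qquad
\sum_jy_{ij}\ge1\ \ \forall i .
\]
Let $f_j$, $1-\beta_i$, and $\nu_i$ be optimal nonnegative dual variables for the three families of constraints. Then
\[
f_j\ge\beta_iw_{ij}+\nu_i,\qquad\text{with equality if }y_{ij}>0 .
\]
If $\beta_i<1$, then $\sum_jw_{ij}y_{ij}=1+5b$. In that case $\sum_jy_{ij}>1$, so $\nu_i=0$, and equality at an item of positive weight gives $\beta_i\ge0$.

Round $y$ using (R1), and let $s_i=w_i(X_i)$. Every $X_i$ is nonempty, and it is a singleton if $\nu_i>0$. Moreover,
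\begin{equation}\label{eq:s}
s_i\le1+6b,\qquad\text{and}\qquad s_i\ge1+4b\ \text{ if }\beta_i<1 .
\end{equation}
For $j\in X_i$, let $r_j=\max_{k\ne i}\beta_kw_{kj}\le b$, and fix a buyer attaining this maximum as the \emph{runner-up} for $j$. An unallocated item has $f_j=0$, and so $\beta_kw_{kj}=0$ for all $k$. We leave it unsold, with $r_j=p_j=0$. Thus
\begin{equation}\label{eq:r}
r_j\ge\beta_iw_{ij}\ \text{ if }j\notin X_i,\qquad\qquad
r_j\le\beta_iw_{ij}\ \text{ if }j\in X_i\text{ and }\nu_i=0 .
\end{equation}

\medskip\noindent\textsc{The transfers.}
Call buyer $i$ \emph{crowded} if $r(X_i)>1-3\eta$. A crowded buyer has more than one item, so $\nu_i=0$ and $s_i>1-3\eta$.

We first define fractional transfers. Each crowded buyer $i$ passes a fraction $\theta_i\in[0,\eta]$ of each item of $X_i$ to that item's runner-up. Let $R_i(\theta)$ be the weight that a buyer $i$ receives, measured by $w_i$. It is linear in $\theta$, and
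\[
0\le R_i(\theta)\le\eta\,(2-\kappa-s_i).
\]
For crowded buyers we require
\[
\theta_i=R_i(\theta)/s_i\ \text{ if }\beta_i\le1-9b,\qquad\qquad
\theta_i=\eta\ \text{ if }\beta_i>1-9b .
\]
In the first case $s_i>1$ by \eqref{eq:s}, so $R_i(\theta)/s_i\in[0,\eta]$. The right-hand sides therefore define an affine map of a cube to itself. It has a fixed point, which can be found by linear programming.

Now apply (R2), with one variable $z_j=\theta_i$ for each item $j$ of each crowded buyer $i$. The rows of the matrix record the net weight gained by each buyer and, for each crowded $i$, the sum $\sum_{j\in X_i}(w_{ij}-r_j)z_j$. Each column has at most three nonzero entries, each of absolute value at most $b$. So we can transfer whole items while changing each of these quantities by at most $3b$. Let $x$ be the resulting allocation and $a_i=w_i(x_i)$. An item that $i$ receives in a transfer has $r_j=\beta_iw_{ij}$.

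\medskip\noindent\textsc{Prices and optimality.}
In each case below we give every item of $x_i$ a floor of at least $r_j$, such that the floors on $x_i$ add up to at most $1$. We then raise them arbitrarily to prices with $p(x_i)=1$. The bundle is nonempty in each case, so budgets are exhausted, and $p_j\ge r_j$ for every item.

\smallskip
$\circ$ \emph{Case 1: $i$ is not crowded.}
The buyer keeps $X_i$ and receives weight at most $2\eta+3b\le3\eta$, so $r(x_i)\le1$. If $a_i>1$, its bundle is useful and hence optimal, and we use the floors $r_j$.

Otherwise $s_i\le1$, so $\beta_i=1$ by \eqref{eq:s}, and we use the floors $\max\{r_j,w_{ij}\}$. They add up to $a_i\le1$ if $\nu_i=0$, and to at most $b+3\eta\le1$ if $\nu_i>0$. By \eqref{eq:r}, $p_j\ge w_{ij}$ for every item, so the buyer is priced out.

\smallskip
$\circ$ \emph{Case 2: $i$ is crowded and $\beta_i\le1-9b$.}
Its net fractional gain is zero, so $1+b\le a_i\le1+9b$ and its bundle is useful. We use the floors $r_j$, which add up to at most $\beta_ia_i\le1$.

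\smallskip
$\circ$ \emph{Case 3: $i$ is crowded and $\beta_i>1-9b$.}
Here
\begin{align*}
a_i&\le(1-\eta)s_i+\eta(2-\kappa-s_i)+3b\ \le\ 1-\eta\kappa+9b\ \le\ 1-\eta\kappa/2,\\
a_i&\ge(1-\eta)(1-3\eta)-3b\ \ge\ 1-5\eta\ \ge\ 1-\kappa/2 .
\end{align*}
We use the floors $w_{ij}/a_i\ge r_j$, which add up to $1$.

Outside $x_i$, prices may fall short of the weights $w_{ij}$. On the items that $i$ passed on, the total shortfall is at most
\[
\eta\,\bigl(s_i-r(X_i)\bigr)+3b\ \le\ \eta(3\eta+6b)+3b\ \le\ 3\eta^2+4b .
\]
On the items outside $X_i$, it is at most $(1-\beta_i)\,w_i(M)\le18b$ by \eqref{eq:r}. Altogether the shortfall is at most $3\eta^2+22b<6\eta^2$.

A useful bundle $S$ has $w_i(S\cap x_i)>1-(2-\kappa-a_i)\ge\kappa/2$. Therefore
\[
p(S)\ \ge\ w_i(S)+\left(\frac1{a_i}-1\right)w_i(S\cap x_i)-6\eta^2\ >\ 1+\frac{\eta\kappa^2}{4}-6\eta^2\ =\ 1,
\]
and the buyer is priced out.

\smallskip
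Every buyer either holds a useful bundle or is priced out, so $(x,p)$ is an equilibrium.
\end{proof}

\end{document}
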